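# The Controllable Dimension of Sparse Random Switched Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to leading order, the dimension of the controllable subspace of a switched linear system with dedicated inputs whose $N\ge2$ subsystems are independent directed Erdős–Rényi networks of equal constant mean degree. The answer is given by a scalar Bellman recursion. It is the same for generic weights and for any nonzero weights fixed before the network is drawn. A single input that reaches the giant component attains the value that $o(n)$ prescribed inputs attain. The linking upper bound of Zhang, Xia and Li is asymptotically exact on these networks, whereas their generalized cactus lower bound is too small by an unbounded factor near the percolation threshold. For generic weights, the linking bound is also exact up to $o(n)$ on every locally tree-like network, once any fixed positive fraction of random nodes is actuated. Finally, among total mean degrees $O(\ln n)$, the sharp threshold for controllability from one node is $\ln n$, again for any prescribed nonzero weights.

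## I. Introduction

A switched linear system alternates among finitely many linear subsystems. When the switching signal can be designed, the system may reach states that no subsystem reaches alone. Its controllable states form a subspace, which has an algebraic description [1].

In a large network, often only the zero patterns of the system matrices are known. Lin's structural controllability [2] addresses this situation. Liu, Lin and Chen [3] stated a criterion for the switched case, and Zhang, Xia and Li [4] completed its proof.

Large sparse networks with few inputs are seldom controllable, so the informative quantity is the *dimension* of the controllable subspace. For one subsystem, its generic value is given by cactus covers [5] or by linkings [6]. For several subsystems, [4] proves a lower bound by generalized cacti and an upper bound by linkings in a multi-layer dynamic graph, and leaves the characterization open. Moreover, a generic value only bounds from above the dimension for particular weights, such as weights that all equal one.

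In this paper, we answer both questions for large sparse random networks. Let there be $n$ nodes and $N\ge2$ independent Erdős–Rényi subsystems, each of mean degree $c/N$, and let a fraction $\rho\in[0,1)$ of the nodes carry dedicated inputs. Put $\psi(p)=1-p+p\ln\frac{p}{1-\rho}$ and, for $s\in[0,1]$,

$$h_0(s)=s,\qquad h_{k+1}(s)=\min_{0\le p\le1}\Big\{s\psi(p)+Nh_k\big(1-e^{-csp/N}\big)\Big\},\qquad \delta(c,\rho)=\lim_{k\to\infty}h_k(1).\tag{1}$$

The results are as follows.

- For constant $c$ and a growing number of prescribed inputs, the dimension is $\delta(c,\rho)n+o(n)$, for generic weights and for any nonzero weights fixed in advance. One input that reaches the giant component already gives $\delta(c,0)n+o(n)$. The linking bound has the same asymptotics (Theorem 2).
- For generic weights, the linking bound is exact up to $o(n)$ on every locally tree-like network once $\varepsilon n$ random inputs are added, for any fixed $\varepsilon>0$ (Theorem 1).
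- At $c=1+\varepsilon$ and $\rho=0$, the controllable fraction has order $\varepsilon$, while generalized cacti certify only $o(\varepsilon)$ (Corollary 1).
- For $c=O(\ln n)$, controllability from one node has the sharp threshold $c=\ln n$, for any nonzero weights fixed in advance (Theorem 3).

Earlier work on random networks treats different quantities or models. The number of inputs needed by a static network is computed in [8], [9]. Pósfai and Hövel [10] approximate the controllable dimension when a fresh graph with free weights is drawn at every time step; here the same $N$ matrices are reused indefinitely. The related longest cycle of a sparse random digraph is studied in [11] for large mean degree. Controllability with unit weights is proved for one dense random graph in [12], [13].

Several tools are borrowed. Lemma 6 adapts the tree recursion of Bordenave, Lelarge and Salez [14], [15]. Adding random inputs is an analogue of the pinning used in [16], where the rank of a single sparse random matrix is shown not to depend asymptotically on its nonzero entries. We also use interpolation as in [17], Lindeberg's replacement method, and conditioned invariant subspaces [18]. The new steps are those that handle matrix products of unbounded length: Theorem 1 and Propositions 2 and 3.

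Section II gives preliminaries and motivations, Section III contains the results and proofs, and Section IV concludes.

**Notations:** $[n]=\{1,\dots,n\}$, $e_v$ is the $v$th unit vector, and $x(v)$ is the $v$th entry of $x$. For a word $w=i_1\cdots i_t$ over $[N]$, $|w|=t$ and $A_w=A_{i_1}\cdots A_{i_t}$. The Poisson law with mean $\mu$ is $\mathrm{Po}(\mu)$. "Whp" means with probability tending to one as $n\to\infty$. The number $N$ is fixed.

## II. Preliminaries and Motivations

### A. Controllability of switched systems

Consider
$$\dot x(t)=A_{\sigma(t)}x(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad \sigma(t)\in[N],\tag{2}$$
where both $\sigma$ and $u$ can be designed. The inputs are dedicated: the columns of $B$ are the $e_v$ with $v$ in an input set $S\subseteq[n]$.

For $A=(A_1,\dots,A_N)$, let $\langle A\mid Z\rangle$ be the smallest subspace that contains $Z$ and is invariant under every $A_i$. A node in $Z$ stands for its unit vector.

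**Lemma 1** ([1]). The controllable subspace of (2) is $\Omega(S)=\langle A\mid S\rangle$, the span of all $A_we_v$ with $v\in S$.

The *generic dimension* $d_g(S)$ is the maximum of $\dim\Omega(S)$ over all values of the nonzero entries, which we call weights. Algebraically independent weights attain it.

For an $A$-invariant subspace $\Omega$, put
$$D_v(\Omega)=\dim\big(\Omega+\langle A\mid v\rangle\big)-\dim\Omega,\qquad \Delta(\Omega)=\frac1n\sum_vD_v(\Omega).$$
Thus $\Delta$ is the mean gain from one more random input. Both quantities are nonincreasing in $\Omega$.

### B. Graph-theoretic preliminaries

The *colored union graph* $G$ has node set $[n]$ and an edge $u\to v$ of color $i$ whenever $A_i(v,u)\ne0$. A node is *input-reachable* if a walk, possibly of length zero, leads to it from $S$.

A *generalized cactus configuration* [4] covers a set of input-reachable nodes. It assigns to each of them one ingoing edge, coming from an input or from a covered node, so that assigned edges with a common tail have distinct colors. Let $\chi(S)$ be the largest number of nodes so covered.

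The *multi-layer dynamic graph* (MDG) [4] has vertices $(w,v)$, and an edge $(wi,u)\to(w,v)$ for each word $w$ and each edge $u\to v$ of color $i$. The vertex $(w,v)$ lies in layer $|w|$ and is a *source* if $v\in S$. Let $\lambda(S)$ be the largest number of vertex-disjoint paths from sources to layer $0$. Define $\lambda_k(S)$ in the same way on layers $0,\dots,k$, with all of layer $k$ counted as sources. Truncating paths gives $\lambda\le\lambda_{k+1}\le\lambda_k$.

**Lemma 2** ([4, Corollary 1 and Remark 1]). $\chi(S)\le d_g(S)\le\lambda(S)$.

Balls and distances refer to the underlying undirected multigraph. A sequence of possibly random graphs is *locally tree-like* if, for every $L$, the ball of radius $L$ around a uniform node has tight size and is whp a tree. Bounded-degree graphs of growing girth are examples. Along subsequences, such graphs converge locally to random trees, together with any finitely valued marks. The limits obey the mass-transport principle [19].

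### C. Motivations

**Example 1.** Let $S=\{1\}$. Take edges $1\to2$, $1\to3$, $2\to4$ of color 1, and $3\to5$ of color 2. Then $\Omega(S)$ is spanned by $e_1,A_1e_1,e_4,e_5$. No configuration covers both 2 and 3, so $\chi=3<4=d_g=\lambda$.

Thus the cactus bound fails even on trees. For arbitrary patterns, the problem contains structural output controllability, for which [7] gives only bounds: let $A_2$ carry the outputs of $(A_1,B)$ to new nodes. This suggests asking what happens in typical networks.

**Definition 1.** Prescribe nonzero real numbers $\omega_i(v,u)$ for $i\in[N]$ and $u,v\in[n]$, and put $a=c/N$. In the *random switched network*, the entries $A_i(v,u)$ are independent. Each equals $\omega_i(v,u)$ with probability $a/n$ and zero otherwise.

The numbers $\omega_i(v,u)$ may depend on $n$ and need not be bounded. Let $\beta_k$ be the probability that a $\mathrm{Po}(c)$ Galton–Watson tree reaches generation $k$. Then $\beta_0=1$ and $\beta_{k+1}=1-e^{-c\beta_k}$, and $\beta_k$ decreases to the survival probability $\beta$.

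## III. Main Results

We first reduce the generic dimension to a bounded number of MDG layers, and evaluate those layers. We then show that neither the weights nor a few additional inputs affect the leading order.

### A. Cutting columns

**Lemma 3.** Fix a color $i$. Let $x_1,\dots,x_r\in\Omega(S)$ and nodes $u_1,\dots,u_r$ satisfy $x_j(u_j)=1$ and $x_j(u_l)=0$ for $l\ne j$. Define the *cut tuple* $\bar A$ by replacing $A_i$ with
$$\bar A_i=A_i\Big(I-\sum_jx_je_{u_j}^{T}\Big).$$
Then $\Omega(S)=\langle\bar A\mid S,A_ix_1,\dots,A_ix_r\rangle$, and $A$ and $\bar A$ induce the same maps on $\mathbb R^n/\Omega(S)$. For given $x_j$, the tuple $\bar A$ does not depend on columns $u_1,\dots,u_r$ of $A_i$.

**Proof:** The image of $A_i-\bar A_i$ lies in the span of the $A_ix_j$. Hence a subspace containing these vectors is $A$-invariant if and only if it is $\bar A$-invariant. Since $\Omega(S)$ contains them, the first two claims follow. The last holds because the image of $I-\sum_jx_je_{u_j}^T$ vanishes at every $u_l$. □

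Fix $i$ and $u$. Let $K(S)$ be the smallest subspace that contains $S$, is invariant under $A_j$ for $j\ne i$, and contains $A_ix$ for each of its vectors $x$ with $x(u)=0$. It does not depend on column $u$ of $A_i$, and $K(S)\subseteq\Omega(S)$. Put
$$\zeta_{i,u}(S)=\dim\Omega(S)-\dim K(S).$$
If $K(S)$ vanishes at $u$, then it is $A$-invariant and equals $\Omega(S)$. In that case $\Omega(S)$ does not depend on this column. The other case is as follows.

**Lemma 4.** Suppose $\Omega(S)$ does not vanish at $u$. Let $\Omega^t$ be the controllable subspace after $te_ve_u^T$ is added to $A_i$. For all nonzero $t,t'$,
$$|\dim\Omega^t-\dim\Omega^{t'}|\le\zeta_{i,u}(S)-\zeta_{i,u}(S\cup\{v\}).$$

**Proof:** Choose $x\in K=K(S)$ with $x(u)=1$. Let $\bar A$ be the corresponding cut tuple, and let $z=A_ix$. A subspace containing $x$ has the closure properties that define $K$ exactly when it is $\bar A$-invariant.

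Let $Z$ and $E$ be the $\bar A$-invariant subspaces of $\mathbb R^n/K$ generated by $z$ and by $e_v$. Using Lemma 3,
$$\Omega(S)/K=Z,\qquad K(S\cup\{v\})/K=E,\qquad \Omega(S\cup\{v\})/K=Z+E.$$
So the right side of the claim equals $\dim(Z\cap E)$.

Likewise, $\Omega^t/K$ is generated by $z+te_v$. It is the image, under the addition map $Z\oplus E\to Z+E$, of the invariant subspace generated by $(z,te_v)$. Rescaling $E$ shows that this subspace has the same dimension for all $t\ne0$. The kernel of the addition map has dimension $\dim(Z\cap E)$. □

**Lemma 5.** Let the weights be algebraically independent. If $v$ is input-reachable, then $A_we_v\in\Omega(S)$ for all sufficiently long words $w$.

**Proof:** The input-reachable nodes span an invariant subspace, so we may assume that all nodes are input-reachable. Then $\Omega(S)$ vanishes at no node. For a nonempty word $w$, let $\tau_w$ be the trace of $A_w$ on $\mathbb R^n/\Omega(S)$. It is a rational function of the weights over $\mathbb Q$.

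Fix $i,u$, and let $F$ be the field generated by the weights outside column $u$ of $A_i$. The space $K(S)$ has a basis over $F$. So the vector $x$ and the tuple $\bar A$ in the previous proof can be taken over $F$. By Lemma 3, $\tau_w$ is a sum of eigenvalues of $\bar A_w$, and hence is algebraic over $F$. Therefore it involves no weight of that column.

This holds for all columns, so $\tau_w$ is constant. Doubling all weights preserves $\Omega(S)$ and multiplies $\tau_w$ by $2^{|w|}$, so $\tau_w=0$. Thus every element of the nonunital algebra generated by the induced maps has all powers of trace zero, and is nilpotent. By Wedderburn's theorem the algebra is nilpotent. □

### B. Linkings in locally tree-like networks

Let $U_k$ be spanned by the $A_we_v$ with either $|w|<k$ and $v\in S$, or $|w|=k$ and $v\in[n]$. Then $U_k\supseteq U_{k+1}\supseteq\Omega(S)$.

Introduce a *variable* $y_{w,v}$ for each $|w|<k$ and $v\notin S$. For $|w|<k$, $i\in[N]$ and $u\in[n]$, introduce the *check* $(wi,u)$:
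$$y_{wi,u}=\sum_vy_{w,v}A_i(v,u),\tag{3}$$
where absent variables are zero. We call $y_{wi,u}$, if present, the *own variable* of this check. Through $y_{w,v}=yA_we_v$, the solutions of (3) correspond to the row vectors $y$ that annihilate $U_k$. Hence (3) has nullity $n-\dim U_k$.

Let $H_k$ be the bipartite incidence graph of variables and checks. Its *deficiency*, the number of variables missed by a maximum matching, is $n-\lambda_k$. To see this, take a maximum linking whose paths each contain only one source. Match along its edges, and match the unused variables of positive layers to their own checks. Conversely, augmenting the matching of variables to their own checks gives a maximum matching that covers all variables of positive layers. Following it from layer $0$ gives disjoint paths back to sources.

The graph $H_k$ is locally tree-like when $G$ is. Indeed, form a graph on the symbols $v$ and $(u,i)$ by joining $(u,i)$ to $u$ and to each color-$i$ out-neighbor of $u$. It is a tree wherever $G$ is, and the map $y_{w,v}\mapsto v$, $(wi,u)\mapsto(u,i)$ is locally injective there.

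Consider a local limit of $H_k$. The *density* of a vertex property is its probability at the root, multiplied by the limit of $|H_k|/n$. For a variable $x$ adjacent to a check $f$, let $\pi_{x\to f}$ be the limit of the decreasing iteration, started at $1$, of
$$\pi_{x\to f}=\Big(1+\sum_{g\sim x,\ g\ne f}\frac1{\sigma_{g\to x}}\Big)^{-1},\qquad \sigma_{g\to x}=\sum_{x'\sim g,\ x'\ne x}\pi_{x'\to g},$$
where $1/0=\infty$. Define $\pi_x$ in the same way, summing over all $g\sim x$. Call a variable or a message *free* if its $\pi$-value is positive. Call a check *slack* if it receives at least two free messages.

**Lemma 6** (cf. [14], [15]). Let all weights be one, and let $H_k$ converge locally to a tree. The expected nullity and the expected deficiency, divided by $n$, both tend to the density of free variables minus the density of slack checks.

**Proof:** The nullity is the trace of the orthogonal projector onto the solution space. Its diagonal entry at $x$ is the maximum of $y_x^2$ over solutions with $\|y\|\le1$. Discarding the checks farther than $2L$ from $x$ can only increase this entry. If the ball of radius $2L$ is a tree, the new value is the $L$th iterate for $\pi_x$. This follows by induction from
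$$\min\Big\{\sum_jy_j^2/\pi_j:\ \sum_j\pm y_j=1\Big\}=1\Big/\sum_j\pi_j.$$
Letting $n$ and then $L$ grow bounds the normalized nullity above by the density of variables weighted by $\pi_x$.

Every neighbor of a free variable is slack. The free neighbors of a slack check are exactly those that send it a free message. For free $x$, the recursion gives
$$1-\pi_x=\sum_{g\sim x}\frac{\pi_{x\to g}}{\sum_{x'\sim g}\pi_{x'\to g}}.$$
Let each free $x$ send the $g$th summand to $g$. Every slack check then receives mass one. By mass transport, the weighted density above equals the stated difference.

For the lower bound, approximate the sets of free variables and slack checks by sets $P$ and $Q$ defined from balls of a large fixed radius. Delete from $P$ the variables with a neighbor outside $Q$. The tree is locally finite, so the deleted density tends to zero as the approximation improves. In the finite graph, the deficiency is now at least $|P|-|Q|$. Finally, the nullity is at least the deficiency. □

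**Theorem 1.** Let $G_n$ be locally tree-like colored graphs with arbitrary input sets, and fix $\varepsilon>0$. Obtain $S$ by adding $M_n\ge\varepsilon n$ independent uniform nodes to the input set. Then
$$\lim_{k\to\infty}\limsup_{n\to\infty}\frac1n\,\mathbb E\big[\lambda_k(S)-d_g(S)\big]=0.$$
In particular, $\mathbb E[\lambda(S)-d_g(S)]=o(n)$.

**Proof:** Use algebraically independent weights, and write $\Omega=\Omega(S)$ and $D_v=D_v(\Omega)$. The dimension of $U_k$ is at least its value for unit weights. So Lemma 6, applied along subsequences, gives $\mathbb E[\lambda_k-\dim U_k]\le o(n)$ for each $k$. It remains to bound $\dim(U_k/\Omega)$.

*Step 1.* The expected gains from successive random inputs are nonincreasing and sum to at most $n$. Hence $\mathbb E\Delta(\Omega)\le1/\varepsilon$, that is, $\mathbb E\sum_vD_v\le n/\varepsilon$.

*Step 2.* Let $I(u)$ be the set of nodes with a walk to $u$. Call $v$ *exceptional* if $v\in I(u)$ for some $u$ that lies on a directed cycle and is not input-reachable. The expected number of exceptional nodes is at most
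$$\mathbb E\sum_{u\text{ on a cycle}}|I(u)|e^{-\varepsilon|I(u)|}=o(n),$$
because only $o(n)$ nodes lie on cycles of any fixed length.

If $v$ is not exceptional, every walk of length $n$ from $v$ ends at an input-reachable node. By Lemma 5, all long products vanish on $(\Omega+\langle A\mid v\rangle)/\Omega$. This space has dimension $D_v$, so $A_we_v\in\Omega$ whenever $|w|\ge D_v$.

*Step 3.* Fix $J$, and put $k_0=1$ and $k_{j+1}=k_j+JN^{k_j}$. The space $U_{k_j}/\Omega$ is spanned by the $A_we_v$ with $|w|=k_j$. A node $v$ contributes at most $\min(D_v,N^{k_j})$ dimensions. It contributes none if it is not exceptional and $D_v\le k_j$. Thus, for $j<J$,
$$\mathbb E\dim(U_{k_J}/\Omega)\le\mathbb E\sum_{v:\ k_j<D_v\le k_{j+1}}D_v+\frac{N^{k_j}}{k_{j+1}}\,\mathbb E\sum_vD_v+o(n).$$
Averaging over $j<J$ gives the bound $2n/(\varepsilon J)+o(n)$. Since $J$ is arbitrary and $\lambda_k$ is nonincreasing in $k$, the theorem follows. □

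### C. The linking size of a random network

Taking $p=0$ in (1) gives $h_1\le h_0$. By induction $h_k$ decreases, so $\delta$ is well defined. We shall use
$$\min_{0\le p\le1}\{\psi(p)+py\}=1-(1-\rho)e^{-y}\qquad(y\ge0).\tag{4}$$
For $\rho=0$, (4) and induction give
$$h_k(s)\le\beta_ks,\qquad\text{hence}\qquad\delta(c,0)\le\beta.\tag{5}$$

**Proposition 1.** Fix $c>0$ and $k$. For deterministic $S$ with $|S|/n\to\rho<1$, we have $\lambda_k(S)/n\to h_k(1)$ in probability.

**Proof:** Changing one column of one $A_i$ alters the outgoing edges of boundedly many vertices in layers $1,\dots,k$. So it changes $\lambda_k$ by a bounded amount. By the bounded differences inequality, it suffices to treat $\mathbb E\lambda_k$.

The local limit of $H_k$ is a multitype Galton–Watson tree. A variable of layer $t$ meets $\mathrm{Po}(c)$ checks of layer $t+1$, and also its own check if $t\ge1$. A check of layer $t$ meets $\mathrm{Po}(a(1-\rho))$ variables of layer $t-1$. If $t<k$, its own variable is present with probability $1-\rho$.

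*Lower bound.* Let $s_t$ be the probability that a check of layer $t$ receives a free message from layer $t-1$. Let $p_t$ be the probability that a vertex of layer $t$ is a variable $x$ with $\sigma_{g\to x}>0$ for all its checks $g$ in layer $t+1$. Put $s_0=1$ and $p_k=0$. Independence of subtrees and Poisson thinning give, for $0\le t<k$,
$$s_{t+1}=1-e^{-as_tp_t},\qquad p_t=(1-\rho)e^{-c(1-s_{t+1})(1-p_{t+1})}.$$

The free variables of layer $t$ have density $N^ts_tp_t$. A check of layer $t+1$ is slack precisely when it receives a free message from layer $t$ and this is not its only free message. Such checks have density
$$N^{t+1}\big[s_{t+1}-as_tp_t(1-s_{t+1})(1-p_{t+1})\big]=N^{t+1}s_{t+1}+N^ts_tp_t\ln\frac{p_t}{1-\rho}.$$
Lemma 6 now gives
$$\lim_n\frac{\mathbb E\lambda_k}{n}=\sum_{t<k}N^ts_t\psi(p_t)+N^ks_k.$$
This is the cost of the choices $p_0,\dots,p_{k-1}$ in (1), so it is at least $h_k(1)$.

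*Upper bound.* By Lemma 6, whose proof uses only the bipartite graph, the limit depends only on the local limit of $H_k$. We may therefore draw the edges from $\{wi\}\times[n]$ to $\{w\}\times[n]$ independently for all $w,i$, with $\mathrm{Po}(a/n)$ multiplicities. We may also make each vertex below layer $k$ a source independently with probability $\rho$.

Give the sources linearly independent vectors. Give every other vertex a generic combination of the vectors of its in-neighbors, with separate coefficients on all edges. The rank of (3) is then its matching number, so the vectors of layer $0$ have rank $\lambda_k$. Let $nr_k(s)$ be their expected rank when each is kept with probability $s$. Thus $r_0(s)=s$.

Condition on layers $1,\dots,k$, which form a direct sum of $N$ models of depth $k-1$. Fix $p\in[0,1]$. For $\tau\in[0,1]$, take $\mathrm{Po}((1-\tau)sn)$ independently generated layer-$0$ vectors, together with $\mathrm{Po}(\tau cspn)$ uniform picks from layer $1$. Let $\varphi$ be the fraction of layer-$1$ vectors outside their span.

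One more pick raises the rank with probability $\varphi$. One more layer-$0$ vector raises it with probability $1-(1-\rho)e^{-c\varphi}$. By (4), the derivative of the expected rank in $\tau$ is
$$ns\,\mathbb E\big[cp\varphi-1+(1-\rho)e^{-c\varphi}\big]\ge-ns\psi(p).$$
At $\tau=1$, each layer-$1$ vector is present independently with probability $1-e^{-asp}$. Hence
$$r_k(s)\le s\psi(p)+Nr_{k-1}(1-e^{-asp})+O(n^{-1/2}),$$
where the error comes from replacing a binomial count by a Poisson count. Induction gives $\limsup_nr_k(s)\le h_k(s)$. □

### D. Independence from the weights

For $L\ge1$, let $b$ be the largest size of a ball of radius $2L$. Call a node $u$ *bad* if either of the following holds:

- its ball of radius $L$ is not a tree;
- some walk of length $L$ ends at $u$, but no walk of length at most $L$ leads from $S$ to $u$.

Let $n_{\rm bad}$ be the number of bad nodes.

**Proposition 2.** Consider the random network with $N\ge1$ and $a\le n/2$. Let $S$ be independent of the graph, and let $S_m=S\cup\{v_1,\dots,v_m\}$ with independent uniform $v_j$. Then
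$$\frac1M\sum_{m=0}^{M-1}\mathbb E\big[d_g(S_m)-\dim\Omega(S_m)\big]\le\frac{2cn}{M}\,\mathbb E[2b+n_{\rm bad}].\tag{6}$$

**Proof:** Let $\omega'$ be an algebraically independent array. For $\tau\in[0,1]$, give each edge its weight from $\omega'$ with probability $\tau$, and from $\omega$ otherwise.

The derivative of $\mathbb E\dim\Omega(S_m)$ in $\tau$ is $a/n$ times the sum, over all entries, of the expected effect of changing that entry from $\omega$ to $\omega'$. Apply Lemma 4 to the system with that entry set to zero. This system has the law of the interpolated system conditioned on an event of probability at least $1/2$. So the derivative is at most
$$2a\sum_{i,u}\mathbb E\big(\zeta_{i,u}(S_m)-\zeta_{i,u}(S_{m+1})\big)_+.$$
The sequence $\zeta_{i,u}(S_m)$ is zero while $\Omega(S_m)$ vanishes at $u$. Afterwards it is nonincreasing, by Lemma 4. Its decrements therefore sum to at most $\zeta^*_{i,u}=\max_m\zeta_{i,u}(S_m)$. It suffices to prove, for each $i$, that $\sum_u\zeta^*_{i,u}\le n(2b+n_{\rm bad})$.

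Bad nodes contribute at most $n$ each. The others are of two kinds.

*Nodes reached from $S$ in at most $L$ steps.* Split them greedily into at most $b$ classes, with mutual distances greater than $2L$ inside each class. Let $u_1,\dots,u_r$ be one class.

Apply the matrices along a shortest path from $S$ to $u_j$ to the unit vector of its initial node. Since the ball around $u_j$ is a tree, the result is nonzero at $u_j$. Normalize it to obtain $x_j$. All earlier vectors in this computation vanish at $u_1,\dots,u_r$, and $x_j$ vanishes at $u_l$ for $l\ne j$. In particular, $\zeta^*_{i,u_j}=\zeta_{i,u_j}(S)$.

Let $\bar A$ be the cut tuple for $x_1,\dots,x_r$, and put $z_l=A_ix_l$. The space $K(S)$ belonging to $(i,u_j)$ contains every $x_l$. It is therefore $\bar A$-invariant and contains $z_l$ for $l\ne j$. Lemma 3 gives
$$\zeta_{i,u_j}(S)\le\dim\langle\bar A\mid S,z_1,\dots,z_j\rangle-\dim\langle\bar A\mid S,z_1,\dots,z_{j-1}\rangle.$$
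This telescopes, so each class contributes at most $n$.

*Nodes that are not input-reachable and end no walk of length $L$.* Let $m\ge1$ be the first index, if any, at which $\Omega(S_m)$ does not vanish at $u$. Then $u$ is within distance $L$ of $v_m$. Also $K(S_m)\supseteq K(S_{m-1})=\Omega(S_{m-1})$, so
$$\zeta^*_{i,u}\le\dim\Omega(S_m)-\dim\Omega(S_{m-1}).$$
Each $m$ serves at most $b$ nodes, so these nodes contribute at most $bn$. □

### E. Few inputs suffice

Call a column of some $A_i$ *fresh* if, given what has been revealed, it still has its law from Definition 1.

**Lemma 7.** Let $a=o(n)$, let $n$ be large, and put $\gamma=\frac12\min(a,\frac15)$. Fix a tuple $\bar A$, an $\bar A$-invariant subspace $\Omega$ and a vector $z$. For a fresh column $\xi$,
$$\mathbb E\dim\big(\Omega+\langle\bar A\mid z+\xi\rangle\big)-\dim\Omega\ge\gamma\Delta(\Omega),$$
where $\Delta$ is computed with $\bar A$.

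**Proof:** Let $f(y)=\dim(\Omega+\langle\bar A\mid y\rangle)-\dim\Omega$. For $t\ne0$, we have $f(e_v)\le f(y)+f(y+te_v)$.

Partition $[n]$ into blocks in each of which $\xi$ has an expected number $\alpha\in[2\gamma,\frac12]$ of nonzero entries. Choose a block on which the mean of $f(e_v)$ is at least $\Delta(\Omega)$, and condition on the entries outside it. The block is empty with probability at least $1/2$. Any given $v$ is its only nonzero position with probability at least $a/(2n)$. Averaging the inequality above over $v$ gives $\mathbb Ef(z+\xi)\ge\frac\alpha2\Delta(\Omega)$. □

We obtain fresh columns by the following *exploration*, with depth $L$ and size limit $\Lambda$. Mark the nodes of $S$. From each in turn, run a breadth-first search along outgoing edges, revealing all columns of nodes at depth less than $L$ and marking the nodes found. Abandon a search as soon as it meets a marked node or would exceed $\Lambda$ nodes.

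For $c\ge1$, given the past, each search can be coupled with the same search of a Galton–Watson tree having $\mathrm{Po}(a)$ children of each color. The coupling fails with probability $O(c^2|S|\Lambda^2/n)$.

In each completed tree, group the nodes of depth $L$ by the color word of their path from the root. Each *group* is the support of a known vector $A_we_v\in\Omega(S)$. The groups are disjoint, and their columns are unrevealed. Choose a node $u_j$ in each group, and normalize its vector to obtain $x_j$ as in Lemma 3.

Fix a color $i$ and reveal everything except the columns $\xi_j=A_ie_{u_j}$. Then $\bar A$ and $z_j=A_ix_j-\xi_j$ are known, the $\xi_j$ are independent and fresh, and
$$\Omega(S)=\langle\bar A\mid S,z_1+\xi_1,\dots,z_r+\xi_r\rangle.\tag{7}$$
Add these $r$ vectors one at a time. The total gain is at most $n$, and $\Delta$ is nonincreasing. Lemmas 3 and 7 therefore give
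$$\mathbb E\big[\Delta(\Omega(S))\mid\text{exploration}\big]\le\frac n{\gamma r}.\tag{8}$$
Switching enters at this point: for $N\ge2$, one input produces many groups.

**Proposition 3.** Fix $c>0$ and let $S$ be deterministic, with $|S|=m\ge1$. For large $n$, $\mathbb E\Delta(\Omega(S))\le n/(\gamma m)$. If $N\ge2$ and $c>1$, there are $C$ and $\theta\in(0,1)$, depending only on $N$ and $c$, such that
$$\mathbb E\Delta(\Omega(S))\le C(n/m)^{1-\theta}+ne^{-m/C}.$$

**Proof:** The first bound is (8) with $L=0$.

Let $q_t$ be the probability that a given word of length $t$ occurs in the colored Galton–Watson tree. Then
$$q_0=1,\qquad q_{t+1}=1-e^{-aq_t}.\tag{9}$$
From $1/q_{t+1}\le1+1/(aq_t)$ we get $N^tq_t\ge\min(N,c)^t/(t+1)$. Choose $\ell$ with $N^\ell q_\ell>2$.

Keep one node for each word occurring at depth $\ell$, and repeat below each kept node. This gives a branching process with bounded offspring and mean greater than two. Its members in one generation have distinct words. By the second moment method, there is $\eta>0$ such that, for every $j$, at least $2^{j-1}$ words occur at depth $j\ell$ with probability at least $\eta$.

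Take $L=j\ell$ and $\Lambda=C_1c^L$. For large $C_1$, Markov's inequality bounds the probability of exceeding the size limit by $\eta/2$. Choose $j$ as large as possible subject to the bound on the coupling error being at most $\eta/4$. If no $j\ge1$ qualifies, then $n/m$ is bounded and the first bound suffices. Otherwise $2^j\ge(n/m)^\theta/C_2$ for suitable constants.

Each search now yields $2^{j-1}$ groups with conditional probability at least $\eta/4$. By Chernoff's bound, $r\ge\eta m2^{j-1}/8$ except with probability $e^{-m/C}$. Apply (8), and use $\Delta\le n$ on the exceptional event. □

### F. The dimension of the controllable subspace

**Theorem 2.** Fix $N\ge2$ and $c>0$, and consider the random switched network with any prescribed nonzero weights. Let $S=S^{(n)}$ be deterministic, with $|S|/n\to\rho<1$. Let $d_n$ be any one of $\dim\Omega(S)$, $d_g(S)$ and $\lambda(S)$.

(a) If $|S|\to\infty$, then $d_n/n\to\delta(c,\rho)$ in probability.

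(b) If $|S|=m$ is fixed, let $\mathcal E_n$ be the event that at least $\sqrt n$ nodes are input-reachable. Then $\mathbb P(\mathcal E_n)\to1-(1-\beta)^m$, and $d_n/n-\delta(c,0)\mathbf 1_{\mathcal E_n}\to0$ in probability.

**Proof:** We have $\dim\Omega\le d_g\le\lambda\le\lambda_k$. By Proposition 1, all three quantities are whp at most $(\delta+o(1))n$. If $\rho=0$ and $c\le1$, this suffices, since $\delta=0$ by (5). We exclude that case.

(a) It is enough to show $\liminf\mathbb E\dim\Omega(S)/n\ge\delta$. Fix a small $\varepsilon>0$ and put $M=\lceil\varepsilon n\rceil$.

Apply Proposition 2 to $S$ enlarged by $M$ uniform nodes. For fixed $L$, we have $\mathbb Eb=o(n)$. Also $\mathbb En_{\rm bad}\le ne^{-\varepsilon L}+o(n)$, because a bad node with a tree ball ends a path of length $L$ that avoids the added nodes. Since $L$ is arbitrary, the left side of (6) is $o(n)$. Hence, for some $M_n\in[M,2M)$, the set $S'$ obtained by adding $M_n$ uniform nodes to $S$ satisfies
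$$\mathbb E\dim\Omega(S')\ge\mathbb Ed_g(S')-o(n)\ge\delta n-o(n).$$
The second inequality uses Theorem 1, the bound $\lambda_k(S')\ge\lambda_k(S)$, and Proposition 1.

It remains to remove the added inputs. If $\rho>0$, the first bound of Proposition 3 shows that their expected total gain is $O(\varepsilon n)$. If $\rho=0$, the input set stays at each size $j\le n/2$ for at most two steps on average. The expected gain is then at most
$$2\sum_{j=|S|}^{|S|+2M}\big(C(n/j)^{1-\theta}+ne^{-j/C}\big)=O(\varepsilon^\theta n)+o(n),$$
where we used $|S|\to\infty$. Let $\varepsilon\to0$.

(b) The limit of $\mathbb P(\mathcal E_n)$ is classical [20]. Off $\mathcal E_n$ we have $\lambda<\sqrt n$.

Explore to a depth $L_n\to\infty$ that grows so slowly that whp the searches complete, agree with $m$ Galton–Watson trees, and find fewer than $\sqrt n$ nodes. On $\mathcal E_n$, whp one of these trees reaches depth $L_n$.

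On survival, the generation sizes tend to infinity. Each node independently has $2^{j-1}$ words at depth $j\ell$ below it with probability at least $\eta$. Hence there is $r_n\to\infty$, with $r_n\le n$, such that on $\mathcal E_n$ whp at least $r_n$ groups are found.

On that event, (8) shows that $\lceil\sqrt{r_n}\rceil$ additional uniform inputs gain $o(n)$ dimensions in expectation. Conditionally on these inputs, part (a) applies to the enlarged set. □

We can now compare the two bounds of Lemma 2. For $a<1$ and $q_t$ as in (9), let
$$\kappa(a)=\lim_{t\to\infty}\frac{q_t}{a^t}=\prod_{t\ge0}\frac{1-e^{-aq_t}}{aq_t}.$$
This is Kolmogorov's constant of the subcritical $\mathrm{Po}(a)$ branching process. It is positive and continuous in $a$, since $q_t\le a^t$. For example, $\kappa(1/2)\approx0.655$.

**Corollary 1.** Let $N\ge2$ and $c=1+\varepsilon$, and let $S$ be deterministic with $|S|=o(n)$. As $\varepsilon\downarrow0$,
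$$\delta(c,0)=\big(2\kappa(1/N)+o(1)\big)\varepsilon,\qquad\text{whereas}\qquad\limsup_{n\to\infty}\frac{\mathbb E\chi(S)}n=o(\varepsilon).$$

**Proof:** *The dimension.* Let $f(s)=1-e^{-as}$ and $\Phi(s)=\lim_ta^{-t}f^{\circ t}(s)$. Then $\Phi$ is concave, $\Phi(0)=0$, $\Phi(s)\le s$ and $\Phi\circ f=a\Phi$. If $h_k\ge\beta\Phi$, then (4) gives
$$h_{k+1}(s)\ge\min_p\{s\psi(p)+c\beta\Phi(sp)\}\ge\Phi(s)\min_p\{\psi(p)+c\beta p\}=\beta\Phi(s).$$
Hence $\delta\ge\beta\kappa(a)$. Choosing $p=1$ in the first $t$ steps of (1) and using (5) gives $\delta\le\beta N^tq_t$. Since $\beta\sim2\varepsilon$, the first claim follows on letting $\varepsilon\to0$ and then $t\to\infty$.

*The cactus bound.* Fix $t$. Call a node *long* if it starts a walk of length $t$, and *deep* if it ends one. Let $T(v)$ be the largest size of an out-tree rooted at $v$ whose sibling edges have distinct colors.

Apart from $o(n)$ nodes near $S$, every covered node can be traced back $2t$ steps along assigned edges. The first long node on this trace occurs within $t$ steps, and so is deep. Therefore $\chi$ is at most $o(n)$, plus the number of long deep nodes, plus the sum of $T(v)$ over edges $u\to v$ with $u$ long and deep and $v$ not long.

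In the local limit, the in-tree of $u$, its other out-branches and the out-tree of $v$ are independent. Thus
$$\limsup_n\frac{\mathbb E\chi}n\le\beta_t^2+c\beta_t^2\,\mathbb E[T;\ \text{height}<t]+c\beta_t\,\mathbb E[T;\ \text{height}=t-1],$$
where $T$ refers to the root of the colored Galton–Watson tree. Conditioned on being finite, this tree has $\mathrm{Po}(c')$ offspring, with $c'=c(1-\beta)=1-\varepsilon+O(\varepsilon^2)$. Write $\mathbb E'$ for this law. Letting $t\to\infty$ gives the bound $\beta^2(1+c\,\mathbb E'T)$. It remains to show $\mathbb E'T=o(1/\varepsilon)$.

Put $g_j=\mathbb P'(T\ge j)$. An optimal tree keeps the best child of each color, so
$$\sum_jg_j=\mathbb E'T=1+N\sum_j\big(1-e^{-c'g_j/N}\big)\le1+\sum_jg_j-\frac{c'^2}{3N}\sum_jg_j^2.$$
The $g_j$ increase with $c'$, so they are dominated by one square-summable sequence. Cauchy–Schwarz applied to its tail gives $\sum_{j\le R/\varepsilon^2}g_j=o(1/\varepsilon)$ for every fixed $R$. The total size of the tree has second moment $O(\varepsilon^{-3})$, so the remaining terms sum to $O(1/(R\varepsilon))$. Let $R\to\infty$. □

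**Remark 1.** The controllable dimension of any averaged system $(\sum_i\alpha_iA_i,B)$ is at most the largest number of nodes covered by disjoint cycles and paths starting in $S$ [5]. All but $2t|S|$ of those nodes are long and deep. For $|S|=o(n)$, this gives a fraction of at most $\beta^2\sim4\varepsilon^2$. Switching raises the fraction to order $\varepsilon$.

### G. The threshold for controllability

**Theorem 3.** Let $N\ge2$, $c=O(\ln n)$ and $S=\{1\}$. If $c-\ln n\to+\infty$, the random switched network is whp controllable, for any prescribed nonzero weights. If $c-\ln n\to-\infty$, it is whp not structurally controllable.

**Proof:** In the second case, whp some node other than $1$ has no ingoing edge. Assume the first case. Put $L=\lceil6\log_2\ln n\rceil$ and $\Lambda=(\ln n)^{2L}=n^{o(1)}$. Let $J$ be largest with $2^J\le n/\Lambda^3$.

*Step 1: exchanging columns for inputs.* Let $P_0=\{1\}$, and let $P_j$ consist of $2^j$ independent uniform nodes for $1\le j\le J$. In rounds $j=0,\dots,J-1$, run the exploration from $P_j$. Each root is drawn and marked only when its turn comes, and its search is abandoned if it is already marked.

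A given word of length $L$ is missing from the Galton–Watson tree with probability at most $Le^{-a}$. So each search, given the past, yields at least $\frac12\ln^6n$ groups with probability $1-o(1)$. A union bound shows that whp at least half the searches do so in every round. Call round $j$ *good* if it yields at least $2^{j-2}\ln^6n$ groups.

Let $A^{(j)}$ be the tuple cut in color 2 at the groups of all rounds before $j$. Let $\mathcal C_j$ be the event $\langle A^{(j)}\mid P_0,\dots,P_j\rangle=\mathbb R^n$. We want $\mathbb P(\mathcal C_0)\to1$. Completed trees are disjoint, so (7) becomes
$$\langle A^{(j)}\mid P_0,\dots,P_j\rangle=\langle A^{(j+1)}\mid P_0,\dots,P_j,\ z_l+\xi_l\ \ (l\text{ in round }j)\rangle.$$

Condition on the exploration through round $j$ and on all columns except these $\xi_l$. Suppose that round $j$ is good and that $\mathcal C_{j+1}$ has conditional probability at least $\ln^{-2}n$. Let $\Omega$ be any $A^{(j+1)}$-invariant subspace containing $P_0,\dots,P_j$. Adding $P_{j+1}$ gains at most $2^{j+1}\Delta(\Omega)$ dimensions on average, so
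$$\Delta(\Omega)\ge\frac{n-\dim\Omega}{2^{j+1}\ln^2n}.$$
By Lemma 7, each vector $z_l+\xi_l$ multiplies the expected codimension by at most $1-\gamma/(2^{j+1}\ln^2n)$. Hence $\mathcal C_j$ has conditional probability at least $1-1/n$.

On the event that rounds $0,\dots,j$ are good, passing from $\mathcal C_{j+1}$ to $\mathcal C_j$ thus loses at most $\ln^{-2}n+1/n$ in probability. Since $J\le\log_2n$, we obtain $\mathbb P(\mathcal C_0)\ge\mathbb P(\mathcal C_J)-o(1)$.

Let $Y$ be the space of row vectors annihilating $\langle A^{(J)}\mid P_0,\dots,P_J\rangle$. It satisfies $YA_i^{(J)}\subseteq Y$ for all $i$. We show that $Y=0$ whp. The set $V_0$ of marked nodes has at most $n/\ln^2n$ elements. Columns outside $V_0$ are fresh and agree in $A$ and $A^{(J)}$.

*Step 2: $Y$ has no small nonempty support.* Let $Z$ be the union of the supports of the vectors in $Y$. No node outside $Z\cup V_0$ has exactly one edge of a given color into $Z$, since $Y$ would then vanish at the head of that edge. For a fixed set of size $z\le n/c$, this property has probability at most
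$$\exp\Big(-cz\Big(1-\frac{az}n\Big)\Big(1-\frac{z+|V_0|}n\Big)\Big).$$
For $z\le n/\ln^2n$, this is $e^{-z(c-O(1))}$, and there are at most $n^z$ sets. For larger $z$, it is at most $e^{-cz/3}$, and there are at most $(e\ln^2n)^z$ sets. Both sums tend to zero. So whp either $Y=0$, or $Y$ contains a vector with more than $n/c$ nonzero entries.

*Step 3: $Y$ lies in a small space independent of $A_2$.* Since $A_1$ was not cut, $Y$ lies in the annihilator $E$ of $\langle A_1\mid P_J\rangle$. We claim that $\mathbb E\dim E=o(n)$. Apply Proposition 2 to $A_1$ alone, with the first half of $P_J$ as the initial set, $M=2^{J-1}$ and radius $9L$.

Here $\mathbb Eb=n^{o(1)}$, and a given ball is not a tree with probability $n^{-1+o(1)}$. By Chernoff's bound at each level, the in-tree of a given node contains at least $(a/2)^{9L}\ge\Lambda^4$ nodes, except with polynomially small probability. It then avoids the initial set with probability at most $e^{-\Lambda/4}$. Thus $\mathbb En_{\rm bad}\le n^{1-\nu}$ for some $\nu>0$. Since $n/M=n^{o(1)}$, the bound (6) is $o(n)$.

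As $a\to\infty$, the graph of $A_1$ whp has a path on $n-o(n)$ nodes [21], [11]. The initial set whp meets its first $\sqrt n$ nodes. So the generic dimension is $n-o(n)$, and the claim follows.

*Step 4: $Y$ has no large support.* Condition only on $A_1$ and $P_J$, with $\dim E=o(n)$. Fix one of the $e^{o(n)}$ possible sets $V_0$, and put $E'=E+\mathbb R^{V_0}$. If this is the marked set, every $y\in Y$ satisfies $y\in E$ and $yA_2\in E'$.

Choose $\dim E'=o(n)$ coordinates that determine the vectors of $E'$, and reveal those columns of $A_2$. Each remaining column $\xi$ imposes an equation $y\xi=f(y)$ on $y\in E$, where $f$ is a known linear form. Reveal these columns one at a time.

Suppose the current solution space contains a vector $y$ with more than $n/c$ nonzero entries. Select $\lfloor n/c\rfloor$ of those positions, and condition on the entries of $\xi$ elsewhere. Then $y$ violates the equation either when $\xi$ has no nonzero entry in the selected positions, or whenever it has exactly one. Each of these events has probability at least $1/(3N)$.

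So the dimension drops with probability at least $1/(3N)$ at every such step. There are at least $n/2$ steps and only $o(n)$ possible drops. A vector of large support therefore survives with probability exponentially small in $n$. A union bound over $V_0$, together with Step 2, gives $Y=0$ whp. □

**Remark 2.** Adding a multiple of the identity to any $A_i$ leaves $\Omega(S)$ unchanged. The conclusions about $\dim\Omega(S)$ therefore also cover identical nodal self-dynamics. The weights may be random if they are independent of the graph. We make no claim about weights chosen after the graph has been seen.

## IV. Conclusions

We have determined the leading order of the controllable dimension of sparse Erdős–Rényi switched networks with dedicated inputs. It is given by the recursion (1), agrees with the linking bound of [4], and does not depend on the prescribed nonzero weights. Generalized cacti capture a vanishing part of it near the percolation threshold. For generic weights, the linking bound is asymptotically exact on all locally tree-like networks once a small fraction of random inputs is added. At logarithmic degree, controllability from one node has the same threshold as structural controllability.

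These results are asymptotic, and do not give an exact formula for an arbitrary finite pattern. Natural next cases are a single input on networks with prescribed degree distributions, and networks with symmetric or Laplacian weights.
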